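# Teaching on a Restricted Domain without Finding Its Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher often has access to only some of the examples. Kundu and Roth showed that a monotone linear threshold function can still be taught when the accessible examples form an intersection of monotone linear threshold functions, and they gave a tight bound on the size of their teaching set. Their argument determines the boundary between positive and negative examples inside the accessible domain. We give a direct proof that never determines this boundary. It uses no lemmas, needs one inequality for each label, and covers their algorithm and their exact bound for all monotone functions. It also shows that their minimization subroutine can be deleted. We then prove that no teacher can improve the bound, and extend the argument to domains that are not monotone.

## 1 Introduction

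The classical models of teaching [2, 3, 4] let the teacher choose from the whole example space. Kundu and Roth [1] confine the teacher to the examples accepted by monotone linear threshold functions $f_1,\dots,f_m$. Their main result (Theorem 3.2 of [1], with the size bound in Lemma 3.3) is that a monotone linear threshold function $h$ remains teachable on this domain. The route laid out in [1] rests on four facts:

1. The minimal positive and maximal negative examples of the domain form a teaching set.
2. The maximal negative examples of the domain are the accessible maximal false instances of $h$.
3. A greedy subroutine, *Findminimal*, always stops at a minimal positive example of the domain.
4. Applied to suitable starting points, this subroutine reaches every such example.

We ask two questions:

- Can the theorem be proved without identifying the extremal examples of the domain?
- Does the argument depend on the access functions being monotone?

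For the first question, we check an arbitrary accessible example directly against the teacher's list. The learner needs some positive example below it or some negative example above it, and it does not matter whether that example is extremal. This replaces the four facts by the short proof of Theorem 2.1. For the second question, we show in Section 3 that the same check works on any union of subcubes, where fact 2 can be false.

Section 4 compares the proof with earlier work and credits its ingredients.

### 1.1 Preliminaries

Examples are points of $\{0,1\}^n$, ordered coordinatewise. We write $\vee$ and $\wedge$ for coordinatewise OR and AND. A function $g:\{0,1\}^n\to\{0,1\}$ is *monotone* if $x\le y$ implies $g(x)\le g(y)$. It is a *linear threshold function* if there are $w$ and $\theta$ such that $g(x)=1$ exactly when $\sum_j w_jx_j\ge\theta$. When all $w_j\ge 0$ it is called an MLTF. Every MLTF is monotone.

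**Definition 1.** *$\min T(g)$ is the set of minimal elements of $g^{-1}(1)$, and $\max F(g)$ is the set of maximal elements of $g^{-1}(0)$.*

Since the cube is finite, every true instance of $g$ lies above a member of $\min T(g)$, and every false instance lies below a member of $\max F(g)$.

**Definition 2.** *Given a target $h$ and access functions $f_1,\dots,f_m$, an example $x$ is accessible if $f_1(x)=\dots=f_m(x)=1$. It is positive if $h(x)=1$ and negative otherwise.*

**Definition 3.** *A set $S$ of accessible examples is a (domain exact) teaching set for $h$ in a class $H$ if every $g\in H$ that agrees with $h$ on $S$ agrees with $h$ on all accessible examples.*

The theorem of [1] concerns the class of MLTFs. Section 2.2 shows that it cannot be read as allowing the learner negative weights. Our upper bounds hold in the larger class of all monotone functions.

## 2 Can the theorem be proved without identifying the extremal examples of the domain?

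### 2.1 Teaching a monotone $h$ when the access functions are monotone

The teacher is Algorithm 1. With line 5 included, it gives the output of Algorithm 3 of [1]; line 5 is the subroutine *Findminimal*.

**Algorithm 1** Teaching set for $h$ under $f_1,\dots,f_m$

> 1: $Q\leftarrow$ the accessible members of $\max F(h)$
> 2: $P\leftarrow\emptyset$
> 3: **for** each $(a,b_1,\dots,b_m)\in\min T(h)\times\min T(f_1)\times\dots\times\min T(f_m)$ **do**
> 4: $\quad c\leftarrow a\vee b_1\vee\dots\vee b_m$
> 5: $\quad$ *(optional)* for $j=1,\dots,n$, set $c_j\leftarrow0$ if this leaves $c$ positive and accessible
> 6: $\quad$ add $c$ to $P$
> 7: **end for**
> 8: present $P$ as positive examples and $Q$ as negative examples

**Theorem 2.1.** *Let $h,f_1,\dots,f_m$ be monotone. With or without line 5, Algorithm 1 presents a teaching set for $h$ in the class of monotone functions, and hence in the class of MLTFs. Its size is at most*

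$$N=|\min T(h)|\prod_{i=1}^m|\min T(f_i)|+|\max F(h)|.$$

*Proof.* The example formed in line 4 lies above a true instance of each of $h,f_1,\dots,f_m$, so it is positive and accessible. Line 5 keeps it so and can only lower it. The members of $Q$ are negative and accessible by definition. Each tuple contributes at most one example, so $|P\cup Q|\le N$.

Let $g$ be a monotone function that agrees with $h$ on $P\cup Q$, and let $x$ be accessible.

- If $h(x)=1$, then $x$ is a true instance of each of $h,f_1,\dots,f_m$, so some tuple has all its entries below $x$. The example $p\in P$ made from this tuple satisfies $p\le x$. Hence $g(x)\ge g(p)=1$.
- If $h(x)=0$, take $q\in\max F(h)$ with $q\ge x$. Then $f_i(q)\ge f_i(x)=1$ for all $i$, so $q\in Q$. Hence $g(x)\le g(q)=0$. ∎

As in [1], the bound is polynomial in the numbers of extremal instances when $m$ is fixed. Without line 5, each tuple takes $O(nm)$ time, compared with the $O(n^2m)$ charged in [1].

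### 2.2 Tightness of the bound

Lemma 3.3 of [1] also states that the bound is tight. We prove this against every teacher, so in particular for Algorithm 1.

**Lemma 2.2.** *For all positive integers $k_0,\dots,k_m$ there are MLTFs $h,f_1,\dots,f_m$ with $|\min T(h)|=k_0$, $|\min T(f_i)|=k_i$ and $|\max F(h)|=1$ such that every teaching set for $h$ in the class of MLTFs has at least $N=k_0k_1\cdots k_m+1$ examples.*

*Proof.* Split $n=k_0+\dots+k_m$ variables into blocks $B_0,\dots,B_m$ of these sizes. Let $h$ be the disjunction of $B_0$, and let $f_i$ be the disjunction of $B_i$. These are MLTFs with the stated parameters.

Let $p$ be one of the $k_0\cdots k_m$ examples with exactly one 1 in each block. Consider the MLTF

$$n\sum_{j\in B_0}x_j+\sum_{j:\,p_j=0}x_j\ \ge\ n+1 .$$

It rejects $p$ and every negative example. Any other accessible positive example has a 1 in every block and differs from $p$. It therefore has a 1 where $p$ has a 0, and is accepted. So this MLTF differs from $h$ on the domain only at $p$, and every teaching set contains $p$.

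The example that is 0 on $B_0$ and 1 elsewhere is accessible and negative. A teaching set must therefore rule out the constant MLTF 1, which takes a negative example. ∎

Taking every $k_i=2$ shows that exponential growth in $m$ cannot be avoided.

**Remark 1 (the learner's class).** No such bound holds if the learner may use negative weights. Take $h=x_1$ and the single access function $f_1=x_2$, so that $N=2$. Fix an accessible $z$, and let $d(x)$ be the Hamming distance from $x$ to $z$, which is an affine function of $x$. If $z_1=1$, consider the threshold function $nx_1+d(x)\ge n+1$. If $z_1=0$, consider $nx_1-d(x)\ge0$. In either case the function differs from $h$ only at $z$, so all $2^{n-1}$ accessible examples must be presented.

**Remark 2 (recovering the boundary).** The description of $P$ and $Q$ in [1] was not needed above, but it can be read off afterwards. The proof of Theorem 2.1 puts a member of $Q$ above every accessible negative example. The members of $Q$ are maximal among all negative examples, so $Q$ is exactly the set of maximal accessible negative examples.

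The proof also puts a member of $P$ below every accessible positive example, so $P$ contains all the minimal ones. With line 5 it contains nothing else. Indeed, suppose that $p\in P$ and that $y\le p$ is positive and accessible, with $y_j=0$ and $p_j=1$. When line 5 tried to clear bit $j$, the result lay above $y$, so the bit would have been cleared, a contradiction.

## 3 Teaching a monotone $h$ when the access functions are arbitrary

Write the accessible domain as a union of nonempty subcubes $[l,u]=\{x: l\le x\le u\}$. If each $f_i$ has a DNF with $s_i$ terms, multiplying out gives such a union with at most $s_1\cdots s_m$ subcubes. Let $L$ be the set of their lower corners and $U$ the set of their upper corners.

**Theorem 3.1.** *Let $h$ be monotone. The accessible members of*

$$\{a\vee l: a\in\min T(h),\ l\in L\}\ \cup\ \{q\wedge u: q\in\max F(h),\ u\in U\}$$

*form a teaching set for $h$ in the class of monotone functions. Its size is at most $|L|\,|\min T(h)|+|U|\,|\max F(h)|$.*

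*Proof.* The size bound is immediate. Let a monotone $g$ agree with $h$ on this set, and let $x$ lie in one of the subcubes $[l,u]$.

- If $h(x)=1$, take $a\in\min T(h)$ below $x$ and put $z=a\vee l$. Then $z$ is positive because $z\ge a$, and accessible because $l\le z\le x\le u$. Hence $g(x)\ge g(z)=1$.
- If $h(x)=0$, take $q\in\max F(h)$ above $x$ and put $z=q\wedge u$. Then $z$ is negative because $z\le q$, and accessible because $l\le x\le z\le u$. Hence $g(x)\le g(z)=0$. ∎

For monotone access functions, we may take the lower corners to be the examples $b_1\vee\dots\vee b_m$ with $b_i\in\min T(f_i)$, and every upper corner to be $(1,\dots,1)$. This gives back Algorithm 1 without line 5, and the bound $N$.

The boundary description of [1] does not carry over to this setting. For $n=2$, $h=x_1$ and $f_1=\neg x_2$, the example $(0,0)$ is accessible and negative, but the only member $(0,1)$ of $\max F(h)$ is inaccessible.

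## 4 Related Work

In [1], Kundu and Roth introduce domain exact teaching. The theorem for MLTFs, the bound $N$, the statement that it is tight, and the construction in Algorithm 1 are theirs. So is the observation that lower positive and higher negative examples are more informative (their Lemma 3.4), which they state after the theorem and apply to interactive teaching. Our proof uses that observation, which is just monotonicity, to obtain the theorem itself.

Their detailed proofs are in supplementary material that was not available to us. Our comparison is therefore with the route in their main text: the discussion opening their Section 3, their Lemma 3.1, and the guarantees stated for their Algorithms 3 and 4. We know of no other published proof. That route is already elementary. Our simplification consists in removing its intermediate statements and the analysis of its subroutine, and it requires no new tool.

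In [5], Crama and Hammer give a textbook treatment of monotone functions. It is standard that such a function is determined by its minimal true instances, and that a DNF of a conjunction is obtained by multiplying out DNFs of its factors. The positive case of Theorem 2.1 is this multiplication, carried out at the single point $x$. The greedy step in line 5 was adapted in [1] from Angluin [6].

In [3], Anthony, Brightwell and Shawe-Taylor show that the extremal instances of an MLTF that depends on all its variables specify it among all threshold functions. In [7], Lozin et al. study how the number of extremal instances relates to the size of the smallest specifying set. In [8], Anthony develops the description of that set by the facets of a cone of weight vectors. In [9], Zamaraeva studies teaching sets for intersections of threshold functions, where the intersection is the target. In these works the teacher may use any example. Lemma 2.2 and Remark 1 borrow their standard method of *essential points*: an example must be presented if some hypothesis differs from the target only there.

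## 5 Conclusion

We proved the theorem of Kundu and Roth by comparing each accessible example with one example on the teacher's list. The proof uses neither weights nor the extremal examples of the domain, and it extends to access functions given by arbitrary DNFs. The bound is optimal in the worst case. For a particular target, a learner restricted to MLTFs may need fewer examples, and it would be interesting to know when a smallest accessible teaching set can be found efficiently.
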